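# Bounce in Disguise: A Short Proof of the Noncrossing $q,t$-Narayana Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Cainelli, Luccioli, Iraci, D'Adderio and Paolini expressed the $q,t$-Narayana polynomials $N_{n,k}(q,t)$ through new statistics on noncrossing partitions, and deduced a combinatorial proof that $N_{n,3}(q,t)=N_{n,3}(t,q)$. Their proofs are given as a Lean development. We give a short bijective proof that can be checked by hand. When a noncrossing partition is encoded by its block minima and maxima, their statistics *skip* and *mingarc* become the area and bounce of a parallelogram polyomino. This proves their formula for all $k$. The results for $k=3$ then follow from a table with two rows.

## 1 Introduction

A new statistic with a familiar distribution is sometimes an old statistic in other coordinates. Finding those coordinates replaces an enumeration by a comparison of two definitions.

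We apply this idea to the mathematical results of Cainelli et al. [3]. Guided by machine learning, they found two partners for a statistic on noncrossing partitions called skip. The pair (skip, mingarc) generates $N_{n,k}(q,t)$ for all $k$. The pair (skip, leap) generates $N_{n,3}(q,t)$ and is exchanged by an explicit involution. We collect these results in Theorem 3.1.

Our contributions are the following.

- We identify (skip, mingarc) with (area, bounce) for all $n$ and $k$, through an encoding that reads each element of $[n]$ once (Section 4).
- We deduce the leap formula by rearranging five integers. In the same coordinates, the exchanging involution is a transposition (Section 5).
- We show by a direct bijection that the order of the two sides of the bounding rectangle does not matter (Appendix A). The proof therefore covers both indexing conventions.

The argument uses no symmetric functions, recursions, signed cancellations or computer calculations. From [3] we take only definitions and statements.

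## 2 Related Work

**The noncrossing formulas.** The three statistics, the involution and Theorem 3.1 are due to [3], whose formal proof is the only earlier one we know. As described in [3, Appendix B], it uses general and specialized encodings of both families of objects, lemmas that transport statistics between them, and machine-found proofs of the pairings for $k=3$. Our comparison rests on that description, as we have not inspected the code. The bijection $\eta$ printed in [3] carries area to a statistic other than skip, and so differs from the one used here.

**Symmetry in $q$ and $t$.** Dukes and Le Borgne [6] introduced the polynomials and proved their symmetry for narrow rectangles by computing rational generating functions. Aval et al. [1] proved it in general using the nabla operator. For the related $q,t$-Catalan polynomials, Hawkes [8] and Baek et al. [2] recently gave exchanging bijections based on the Garsia–Milne involution principle.

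**Symmetry in the two sides.** This was proved algebraically in [1, Theorem 6.2]. A bijective proof obtained by OpenAI is reported in [4, Section 6]. We have not seen that proof and claim no priority for Appendix A.

**Classical tools.** Encodings of noncrossing partitions and polyominoes by parenthesis words are standard; see [9] and [5] for background. Cutting along the bounce path goes back to Haglund [7], and appears for polyominoes in [6] and [1, Section 5]. The further cut in Appendix A is the usual proof of the $q$-Vandermonde identity.

## 3 $q,t$-Combinatorics Setup

### 3.1 Narayana Polynomials

Let $\mathsf{PP}(w,h)$ be the set of *parallelogram polyominoes* of width $w$ and height $h$. Each consists of an upper and a lower path from $(0,0)$ to $(w,h)$, with unit steps $N$ and $E$, sharing only their endpoints. Its *area* is the number of enclosed cells minus $w+h-1$.

The *bounce path* leaves $(0,0)$ with one $E$ step. It then alternates two moves until it reaches $(w,h)$: north to the end of an $E$ step of the upper path, and east to the end of an $N$ step of the lower path.

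The *bounce* is the number of pairs formed by an east-to-north turn of this path and a later step, minus $w+h-1$. Exactly $w+h-1$ steps follow the first turn, so

$$
\operatorname{bounce}(P)=\sum_{\substack{\text{east-to-north turns}\\ \text{other than the first}}}\#\{\text{steps after the turn}\}. \tag{1}
$$

For $n\ge k\ge1$, put $h=n-k+1$ and

$$
N_{n,k}(q,t)=\sum_{P\in\mathsf{PP}(k,h)}q^{\operatorname{area}(P)}\,t^{\operatorname{bounce}(P)}.
$$

The formula displayed in [3] sums over $\mathsf{PP}(h,k)$. This gives the same polynomial, by Proposition A.1.

### 3.2 Noncrossing Partitions

Given a partition $\pi$ of $[n]$, join consecutive elements of each block by a *link*. The partition is *noncrossing* when no two links $(p,p')$ and $(s,s')$ satisfy $p<s<p'<s'$. Let $\mathsf{NC}(n,k)$ be the set of noncrossing partitions with $h$ blocks, or equivalently $k-1$ links. We leave singletons out of the notation. Define

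$$
\operatorname{skip}(\pi)=\sum_{B\in\pi}(\max B-\min B-|B|+1).
$$

Let $m_1<\dots<m_h$ be the block minima and $M_1<\dots<M_h$ the block maxima, and set $m_{h+1}=n+1$. We use three lists:

- $x_1<\dots<x_{k-1}$ are the elements that are not block maxima;
- $z_1<\dots<z_{k-1}$ are the elements that are not block minima;
- $y_1\le\dots\le y_{k-1}$ contains each $M_r$ exactly $m_{r+1}-m_r-1$ times.

If $k>1$, select the index $1$. After selecting $i$, select the least $i'$ with $x_{i'}>y_i$, and stop if there is none. Define

$$
\operatorname{mingarc}(\pi)=\sum_{i\text{ selected}}(n-y_i).
$$

For $k=3$, list the elements of the non-singleton blocks as $a<b\le c<d$, repeating the middle element of a block of size three. If $b=c$, the partition is the *triple* $abd$. If $b<c$, it is either *nested*, $ad\mid bc$, or *separated*, $ab\mid cd$. In this notation the leap of [3] is

$$
\operatorname{leap}(\pi)=\begin{cases}b-2&\text{if $\pi$ is nested or a triple,}\\ 2c-b-2&\text{if $\pi$ is separated.}\end{cases}
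$$

Let $\psi$ act by

$$
(a,b,c,d)\longmapsto(d-c,\ b+d-a-c,\ d-a,\ d), \tag{2}
$$

sending triples to triples and interchanging the nested and separated types. (In [3], the change of type is shown in the figure for $n=4$.)

**Theorem 3.1** (Cainelli et al. [3]).

(a) *For all $n\ge k\ge1$,*
$$N_{n,k}(q,t)=\sum_{\pi\in\mathsf{NC}(n,k)}q^{\operatorname{skip}(\pi)}\,t^{\operatorname{mingarc}(\pi)}.$$

(b) *For all $n\ge3$,*
$$N_{n,3}(q,t)=\sum_{\pi\in\mathsf{NC}(n,3)}q^{\operatorname{skip}(\pi)}\,t^{\operatorname{leap}(\pi)}.$$

(c) *The map $\psi$ is an involution of $\mathsf{NC}(n,3)$ that exchanges skip and leap. Hence $N_{n,3}(q,t)=N_{n,3}(t,q)$.*

## 4 From Noncrossing Partitions to Polyominoes

The $x_i$ are the left ends of the links, and the $z_i$ are their right ends. The link lengths in a block $B$ add up to $\max B-\min B$, so

$$
\operatorname{skip}(\pi)=\sum_{i=1}^{k-1}(z_i-x_i-1). \tag{3}
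$$

Exactly $z_i-i$ block minima lie below $z_i$. The weakly increasing sequence $z_i-i$ therefore takes the value $r$ exactly $m_{r+1}-m_r-1$ times, which gives

$$
y_i=M_{z_i-i}. \tag{4}
$$

Define a pair of paths $\Phi(\pi)$ from $(0,0)$ to $(k,h)$ as follows.

- The **lower path** has steps numbered $0,\dots,n$. Step $j$ is $N$ if $j$ is a block maximum, and $E$ otherwise.
- The **upper path** has steps numbered $1,\dots,n+1$. Step $j$ is $N$ if $j$ is a block minimum, and $E$ otherwise.

**Proposition 4.1.** *The map $\Phi$ is a bijection $\mathsf{NC}(n,k)\to\mathsf{PP}(k,h)$ that sends $(\operatorname{skip},\operatorname{mingarc})$ to $(\operatorname{area},\operatorname{bounce})$.*

*Proof.* **Bijectivity.** We show that both sets are parametrized by the pairs of increasing sequences $x,z$ in $[n]$, of length $k-1$, with $x_i<z_i$ for all $i$.

For partitions, scan $j=1,\dots,n$. Write ")" if $j$ occurs in $z$, and then "(" if $j$ occurs in $x$. A noncrossing system of links with these ends is a proper matching of the parentheses. Such a matching exists exactly when the $i$-th "(" precedes the $i$-th ")" for all $i$, that is, when $x_i<z_i$. It is then unique.

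For polyominoes, the lower path must begin with $E$ and the upper path must end with $E$. Let $x$ and $z$ be the positions of their other $E$ steps. On the vertical line of abscissa $i$, for $1\le i<k$, the highest point of the lower path has height $x_i-i$. The lowest point of the upper path has height $z_i-i$. So the paths bound a polyomino exactly when $x_i<z_i$ for all $i$.

**Area.** The columns have their tops at heights $z_1-1,\dots,z_{k-1}-(k-1),h$, and their bottoms at heights $0,x_1-1,\dots,x_{k-1}-(k-1)$. There are thus $h+\sum_i(z_i-x_i)$ cells. Subtracting $h+k-1$ gives (3).

**Bounce.** Suppose the bounce path turns north at abscissa $i$, as it first does at $i=1$. If $i=k$, it runs straight to $(k,h)$.

If $i<k$, it climbs to height $r=z_i-i$, and then runs east to the end of the $r$-th $N$ step of the lower path. By (4), that step has number $M_r=y_i$. The point reached is therefore $n-y_i$ steps from $(k,h)$, and its abscissa is

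$$
i'=1+\#\{j:x_j<y_i\}.
$$

No $x_j$ equals the block maximum $y_i$. Hence $i'$ is the least index with $x_{i'}>y_i$, or $k$ if there is none. The path now turns north with $n-y_i$ steps remaining, unless $n-y_i=0$ and it has ended.

The passage from $i$ to $i'$ is the selection rule for mingarc. So (1) equals $\sum_{i\text{ selected}}(n-y_i)$. ∎

This proves Theorem 3.1(a).

**Example.** For $\pi=16\mid23\mid45$ we have $x=(1,2,4)$, $z=(3,5,6)$ and $y=(5,6,6)$. Only the index $1$ is selected, and $(\operatorname{skip},\operatorname{mingarc})=(4,1)$. The lower path is $EEENENN$ and the upper path is $NNENEEE$. They enclose $10$ cells, so the area is $4$. The bounce path is $ENNEEEN$, so the bounce is $1$.

## 5 The Leap Statistic and the Exchanging Bijection

*Proof of Theorem 3.1(b) and (c).* We first evaluate mingarc for $k=3$. By (4), $y_i$ is the $(z_i-i)$-th smallest element of $[n]\setminus\{x_1,x_2\}$.

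- If $\pi$ is nested or a triple, then $x=(a,b)$ and $z=(c,d)$. So $y_1=c+1>x_2$, and $\operatorname{mingarc}(\pi)=n-c-1$.
- If $\pi$ is separated, then $x=(a,c)$ and $z=y=(b,d)$. Both indices are selected, and $\operatorname{mingarc}(\pi)=2n-b-d$.

Now use the coordinates

$$
(\alpha,\beta,\gamma,\delta,\varepsilon)=(a-1,\ b-a-1,\ c-b,\ d-c-1,\ n-d).
$$

They range over all $5$-tuples of nonnegative integers with sum $n-3$, and triples correspond to $\gamma=0$. The three statistics become:

| Type | skip | leap | mingarc |
|---|---|---|---|
| nested or triple ($\gamma\ge0$) | $\beta+\delta+2\gamma$ | $\alpha+\beta$ | $\delta+\varepsilon$ |
| separated ($\gamma\ge1$) | $\beta+\delta$ | $\alpha+\beta+2\gamma$ | $(\gamma-1)+\delta+2(\varepsilon+1)$ |

For (b), let $\rho$ keep the type and send $(\alpha,\beta,\gamma,\delta,\varepsilon)$ to

$$
\begin{cases}(\varepsilon,\ \delta,\ \gamma,\ \beta,\ \alpha)&\text{in the first row,}\\ (\gamma-1,\ \delta,\ \varepsilon+1,\ \beta,\ \alpha)&\text{in the second row.}\end{cases}
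$$

Each formula permutes the tuples allowed in its row. The table gives $\operatorname{skip}\circ\rho=\operatorname{skip}$ and $\operatorname{leap}\circ\rho=\operatorname{mingarc}$. Thus (b) follows from (a).

For (c), formula (2) swaps $\alpha$ and $\delta$ and fixes the other three coordinates. So $\psi$ is a well-defined involution. It changes the row exactly when $\gamma\ge1$, and the table shows that it exchanges skip and leap. ∎

## 6 Conclusions and Future Directions

The greedy rule that defines mingarc traces a bounce path, and for $k=3$ leap differs from mingarc by a change of coordinates. Since every step is bijective, we also obtain an explicit involution

$$
\Phi\circ\rho^{-1}\circ\psi\circ\rho\circ\Phi^{-1}
$$

that exchanges area and bounce on polyominoes of width three.

We have not treated the auxiliary pairings in the atlas of [3], or the problem posed there of an exchanging bijection for $k\ge4$. Proposition 4.1 shows that exchanging skip and mingarc is the same problem as exchanging area and bounce. A natural next step is to look for an analogue of leap for larger $k$.

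## References

[1] J.-C. Aval, M. D'Adderio, M. Dukes, A. Hicks and Y. Le Borgne. Statistics on parallelogram polyominoes and a $q,t$-analogue of the Narayana numbers. *J. Combin. Theory Ser. A* 123 (2014), 271–286.

[2] J. Baek, B.-H. Hwang, J. La and H. Yang. An area–dinv bijection for the $(q,t)$-Catalan polynomial. arXiv:2612.06069.

[3] E. Cainelli, L. Luccioli, A. Iraci, M. D'Adderio and G. Paolini. Mapping uncharted symmetries: machine discovery in combinatorics. arXiv:2605.19063.

[4] E. Cainelli, L. Luccioli, A. Iraci and G. Paolini. AI discovery in combinatorics: from problems to solutions and back to bigger problems. arXiv:2610.16555.

[5] M.-P. Delest and G. Viennot. Algebraic languages and polyominoes enumeration. *Theoret. Comput. Sci.* 34 (1984), 169–206.

[6] M. Dukes and Y. Le Borgne. Parallelogram polyominoes, the sandpile model on a complete bipartite graph, and a $q,t$-Narayana polynomial. arXiv:1208.0024.

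[7] J. Haglund. Conjectured statistics for the $q,t$-Catalan numbers. *Adv. Math.* 175 (2003), 319–334.

[8] G. Hawkes. A combinatorial proof of area and dinv symmetry on Dyck paths. arXiv:2611.40274.

[9] R. Simion. Noncrossing partitions. *Discrete Math.* 217 (2000), 367–409.

## Appendix A: Exchanging Width and Height

This appendix is needed only to pass between the two conventions in Section 3.1. We prove the statement directly, because the algebraic proof in [1] also yields the $q,t$-symmetry that Theorem 3.1 is meant to explain.

**Proposition A.1.** *For all $w,h\ge1$, there is an explicit bijection $\mathsf{PP}(w,h)\to\mathsf{PP}(h,w)$ that preserves area and bounce.*

*Proof.* For a word $V$, let $\langle EN\rangle(V)$ count the pairs formed by an $E$ and a later $N$. Define $\langle NE\rangle(V)$ in the same way.

**Cutting along the bounce path.** Write the bounce path as $EN^{v_1}E^{e_1}\cdots N^{v_\ell}E^{e_\ell}$, with all exponents positive except possibly $e_\ell$. The bouncing rule says that

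$$
\text{lower}=E\,(L_1N)\cdots(L_\ell N),\qquad
\text{upper}=N^{v_1}E\,(U_1E)\cdots(U_{\ell-1}E)\,E^{e_\ell},
$$

where $L_i$ is a rearrangement of $N^{v_i-1}E^{e_i}$ and $U_i$ is a rearrangement of $E^{e_i-1}N^{v_{i+1}}$.

With no rearrangement, the paths are $EVN$ and $NVE$ for a common word $V$, so they bound a ribbon of area $0$. Rearranging moves the paths outward. It adds one cell for each pair counted by $\langle EN\rangle(L_i)$ or $\langle NE\rangle(U_i)$. Hence every choice of the $L_i$ and $U_i$ gives a polyomino with this bounce path, and

$$
\operatorname{area}=\sum_{i\le\ell}\langle EN\rangle(L_i)+\sum_{i<\ell}\langle NE\rangle(U_i),\qquad
\operatorname{bounce}=\sum_{i\le\ell}(i-1)(v_i+e_i).
$$

**Encoding by four letters.** For $i<\ell$, split $U_i=A_iB_{i+1}$ with $|A_i|=e_i$ and $|B_{i+1}|=v_{i+1}-1$. Set $B_1=N^{v_1-1}$ and $A_\ell=E^{e_\ell}$. Let $j_i$ be the number of $N$'s in $A_i$. The requirement that $U_i$ contain $e_i-1$ letters $E$ says exactly that $B_{i+1}$ contains $j_i-1$ of them. Therefore

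$$
\langle NE\rangle(U_i)=\langle NE\rangle(A_i)+\langle NE\rangle(B_{i+1})+j_i(j_i-1).
$$

Form a word $W_i$ from $L_i$ as follows.

- Overwrite its $N$'s, in order, by the letters of $B_i$, coding $E$ as $1$ and $N$ as $2$.
- Overwrite its $E$'s, in order, by the letters of $A_i$, coding $E$ as $3$ and $N$ as $4$.

The word $W_i$ determines $v_i,e_i,L_i,A_i,B_i$. Its number of inversions (pairs with the larger letter first) is

$$
\operatorname{inv}(W_i)=\langle EN\rangle(L_i)+\langle NE\rangle(A_i)+\langle NE\rangle(B_i).
$$

Polyominoes thus correspond bijectively to sequences $(W_1,\dots,W_\ell)$ of possibly empty words on $\{1,2,3,4\}$, with $\ell\ge1$, such that:

- $W_1$ contains no $1$, and $W_\ell$ contains no $4$;
- for $i<\ell$, the number $j_i$ of $4$'s in $W_i$ is one more than the number of $1$'s in $W_{i+1}$.

In this encoding,

$$
\operatorname{area}=\sum_i\bigl(\operatorname{inv}(W_i)+j_i(j_i-1)\bigr),\qquad
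\operatorname{bounce}=\sum_i(i-1)(|W_i|+1).
$$

Let $\nu_s$ be the total number of occurrences of the letter $s$. The two conditions give $\nu_4=\nu_1+\ell-1$, so

$$
w=1+\nu_3+\nu_4,\qquad h=\ell+\nu_1+\nu_2=1+\nu_2+\nu_4.
$$

**The involution.** In each $W_i$, leave the $1$'s and $4$'s in place. Reverse the subword formed by the other letters, and then interchange $2$ and $3$. This is an involution that respects both conditions.

Inversions involving a $1$ or a $4$ are unaffected, and each pair $3\cdots2$ becomes another pair $3\cdots2$. So $\operatorname{inv}(W_i)$, $j_i$ and $|W_i|$ are unchanged, and area and bounce are preserved. The totals $\nu_2$ and $\nu_3$ are exchanged, and therefore so are $w$ and $h$. ∎
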